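\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On raw moments of sums and symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lata{\l}a's theorem determines the $k$th raw moment of a sum of independent nonnegative or symmetric variables up to a factor $C^k$. We give a variational formula in the marginal distributions that determines it up to $e^{C\sqrt{k}}$, with $C$ absolute, and show that $\sqrt{k}$ is the true order of its worst-case error. The formula holds for every symmetric norm of a nonnegative vector whose coordinates are independent or, more generally, have Lorentzian counting polynomials.
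\end{abstract}

\section{Introduction}
Give each of $n$ balls in an urn a random weight $X_i \ge 0$, and let $S$ be the total weight. If the weights are independent, equal to one with probability $p$ and to zero otherwise, then $S$ is binomial, and $\E(S^k)/n^k$ is the chance that $k$ draws with replacement meet only balls of weight one. Lepp\"al\"a \cite{leppala} proved that in this case $\E(S^k) = k^k(\Psi + o(1))^k$ when $n/k \to \beta > 0$. He found $\Psi$ by locating the largest term of a logarithmically concave sum. He leaves the speed of convergence open, and points out that the general theory of independent sums is too coarse to determine $\Psi$. Our aim is a general theory that is fine enough.

Two general estimates are available for independent weights. The first, which is the starting point of Ahle \cite{ahle}, follows from $s^k \le (k/et)^k e^{ts}$:
\begin{equation} \label{mgf}
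\E(S^k)^{1/k} \le \Lambda_k = \inf_{t > 0} \frac{k}{et}\, \E(e^{tS})^{1/k} \,.
\end{equation}
It can be arbitrarily poor. For a single ball with $p = e^{-ak}$ and $a \ge 1$, the left side is $e^{-a}$ and the right side is at least $1/(ea)$. The second is the theorem of Lata{\l}a \cite{latala},
\[
\frac{e-1}{2e^2}\, T \le \E(S^k)^{1/k} \le e\, T \,, \qquad
T = \inf\Big\{ t > 0 : \prod_{i=1}^n \E\big( (1 + X_i/t)^k \big) \le e^k \Big\} \,,
\]
which also has a version for symmetric summands. It is always valid, but it leaves a factor $C^k$ in the raw moment undetermined.

Constant factors remain also in the quantile estimates of Hitczenko and Montgomery-Smith \cite{hms} and of Klass and Nowicki \cite{klassnowicki}. The tail estimate of Hahn and Klass \cite{hahnklass} leaves a factor two in the exponent. In \cite{glsw, montgomery, junge} the sum is replaced by a \emph{symmetric norm}, that is, a norm on $\mathbb{R}^n$ invariant under permutations and sign changes of the coordinates. Those estimates again lose a factor at least exponential in $k$. The theorems of Sanov and Varadhan \cite{dembo} do give exact exponential rates, but for a fixed distribution and a prescribed relation between $n$ and $k$. We show that the largest term gives the exact rate uniformly in $n$, in the distributions and in the norm.

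We normalize symmetric norms by $\|(1,0,\dots,0)\| = 1$. For a random vector $X$ and a fixed vector $x$, both in $[0,\infty)^n$, let
\begin{equation} \label{rate}
I(x) = \sup_h \Big\{ \sum_{i=1}^n h(x_i) - \log \E\big( e^{h(X_1) + \dots + h(X_n)} \big) \Big\} \,,
\end{equation}
where $h$ runs over the bounded nondecreasing functions on $[0,\infty)$. Thus $e^{-I(x)}$ is the Chernoff bound for the event that the sorted coordinates of $X$ dominate those of $x$. For independent coordinates the expectation factorizes, so only the marginals enter. Put
\begin{equation} \label{formula}
\Phi_k = \sup_{x \in [0,\infty)^n} \|x\|^k e^{-I(x)} \,, \qquad
\mathcal{M}_k = \Phi_k + \E\big( \max_i X_i^k \big) \,.
\end{equation}
The second term is needed already for $n = 1$, where $\Phi_k$ is only the weak moment $\sup_y y^k \PP(X_1 \ge y)$.

Independence will be used only through logarithmic concavity. A homogeneous polynomial with nonnegative coefficients is \emph{Lorentzian} \cite{brandenhuh}, or strongly log-concave \cite{gurvits}, if it and all its partial derivatives of every order are zero or logarithmically concave on the positive orthant. We call $X$ \emph{Lorentzian} if, for every partition of $[0,\infty)$ into intervals $J_0, \dots, J_r$, the counting polynomial
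\[
\E\big( z_0^{\nu_0} \cdots z_r^{\nu_r} \big) \,, \qquad \nu_v = \#\{ i : X_i \in J_v \} \,,
\]
is Lorentzian. The class contains the following vectors.
\begin{itemize}
\item All vectors with independent nonnegative coordinates. The counting polynomial is a product of nonnegative linear forms.
\item The vectors $(\xi_i Y_i)$, where the $Y_i \ge 0$ are independent of each other and of $\xi \in \{0,1\}^n$, and $\xi$ is strongly Rayleigh \cite{bbl} or is a uniform basis of a matroid \cite{aov, brandenhuh}. Here nonnegative linear forms are substituted into the homogenized generating polynomial of $\xi$.
\item The vectors $(f(\lambda_i))$, where $f \ge 0$ and $\lambda_1, \dots, \lambda_n$ is a determinantal process whose kernel is an orthogonal projection. The counting polynomial is $\det(\sum z_v G_v)$ with Gram matrices $G_v$, so it is stable and hence Lorentzian. An example is the vector of singular values of a matrix from the Gaussian unitary ensemble.
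\end{itemize}

\begin{theorem} \label{main}
There is an absolute constant $C$ with the following property. Let $X \in [0,\infty)^n$ have independent coordinates, or more generally be Lorentzian. Then for every normalized symmetric norm and every real $k \ge 1$,
\[
e^{-C\sqrt{k}} \mathcal{M}_k \le \E\big( \|X\|^k \big) \le e^{C\sqrt{k}} \mathcal{M}_k \,,
\]
where infinite values are allowed.
\end{theorem}

After taking $k$th roots, the constants of Lata{\l}a's theorem are thus replaced by $1 + O(k^{-1/2})$. The price is that $\Phi_k$ is a variational quantity. We have not tried to make $C$ small, so the gain is for large $k$.

For identically distributed weights the function $h$ can be eliminated. What remains is the product of spacings, known in statistics from \cite{chengamin}.

\begin{corollary} \label{iid}
Let $X_1, \dots, X_n \ge 0$ be independent and identically distributed, and let $q(u) = \sup\{ y \ge 0 : \PP(X_1 \ge y) \ge u \}$. Then Theorem \ref{main} holds with
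\[
\Phi_k = \sup_{0 = u_0 < u_1 < \dots < u_n \le 1} \big\| (q(u_1), \dots, q(u_n)) \big\|^k \prod_{j=1}^n n(u_j - u_{j-1}) \,.
\]
For the sum of $n = \sqrt{k}$ standard exponential variables, $\E(S^k) \ge e^{(1 - o(1))\sqrt{k}} \mathcal{M}_k$. Hence $\sqrt{k}$ cannot be replaced by $o(\sqrt{k})$ in the upper bound of Theorem \ref{main}.
\end{corollary}

For sums of bounded weights a single parameter is enough, as soon as $\Lambda_k$ is large.

\begin{corollary} \label{bounded}
If $X \in [0,1]^n$ is Lorentzian and $k \ge 1$, then
\[
e^{-C/\sqrt{k}} (\Lambda_k - 1) \le \E(S^k)^{1/k} \le \Lambda_k \,.
\]
\end{corollary}

In the binomial case, with $\beta = n/k$, we have $\Lambda_k = k\Psi$, where
\[
\Psi = \frac{(1 - p + pe^{\chi})^{\beta}}{e\chi} \,, \qquad \beta\chi = 1 + \frac{1-p}{p}\, e^{-\chi} \,.
\]
This recovers Lepp\"al\"a's asymptote with a rate of convergence. (The value agrees with the proof in \cite{leppala}; the formula displayed in the theorem there omits a factor $p^{\tau}/e$.) The symmetric half of Lata{\l}a's theorem becomes asymptotically exact as well. We do not treat signed summands that are not symmetric.

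\begin{corollary} \label{symmetric}
Let $Y_1, \dots, Y_n$ be independent and symmetric, and define $I$ by \eqref{rate} with $X_i = |Y_i|$. For $k \ge 1$, the moment $\E(|Y_1 + \dots + Y_n|^k)$ is within a factor $e^{C\sqrt{k}}$ of
\[
\E\big( \max_i |Y_i|^k \big) + \sup_{x \in [0,\infty)^n} e^{-I(x)} \inf_{t > 0} \Big( \frac{k}{et} \Big)^{\!k} \prod_{i=1}^n \cosh(t x_i) \,.
\]
\end{corollary}

The last consequence is a comparison principle in which the formula no longer appears.

\begin{corollary} \label{comparison}
Let $X, Y \in [0,\infty)^n$ be Lorentzian, with $\E(e^{\sum h(X_i)}) \le \E(e^{\sum h(Y_i)})$ for all bounded nondecreasing $h$. Then
\[
\E\big( \|X\|^k \big) \le e^{C\sqrt{k}}\, \E\big( \|Y\|^k \big)
\]
for every symmetric norm and every $k \ge 1$. For any Lorentzian $X$, the hypothesis holds if the $Y_i$ are independent copies of a uniformly chosen coordinate of $X$.
\end{corollary}

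\section{Proof of the formula}

From now on $C$ and the implied constants are absolute, and $C$ may change from line to line. We use the following facts from \cite[Section 2]{brandenhuh}. Lorentzian polynomials are closed under limits in a fixed degree, under differentiation, and under substitution of nonnegative linear forms for the variables. A bivariate form $\sum a_j z^j \zeta^{n-j}$ with $a_j \ge 0$ is Lorentzian exactly when $a_j / \binom{n}{j}$ is logarithmically concave without internal zeros.

Suppose that a count vector $\nu$ has a Lorentzian generating polynomial. The logarithm of the polynomial lies below its tangent plane at $(1, \dots, 1)$, which says
\begin{equation} \label{poisson}
\E\Big( \prod_v z_v^{\nu_v} \Big) \le \exp\Big( \sum_v (z_v - 1) \E(\nu_v) \Big) \qquad (z_v \ge 0) \,.
\end{equation}
This is all that the upper bound needs. The lower bound also needs a coefficient inequality of Gurvits \cite{gurvits}, whose short proof we include.

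\begin{lemma}[Gurvits] \label{Gurvits}
Let $g(z_0, \dots, z_r)$ be Lorentzian of degree $b_0 + \dots + b_r$, where $b_0 \ge 0$ and $b_1, \dots, b_r \ge 1$ are integers. The coefficient of $z^b = z_0^{b_0} \cdots z_r^{b_r}$ in $g$ is at least
\[
\inf_{z > 0} \frac{g(z)}{z^b} \cdot \prod_{v=1}^r \frac{1}{e\sqrt{b_v}} \,.
\]
\end{lemma}
\begin{proof}
The case $r = 0$ is trivial. Otherwise fix positive $z_0, \dots, z_{r-1}$, and write $g = \sum a_j z_r^j$ and $c = b_r$. By the bivariate criterion, $j!\,a_j$ is logarithmically concave without internal zeros. If $a_c > 0$, there is therefore a $\theta > 0$ such that $j!\,a_j \le c!\,a_c \theta^{j-c}$ for all $j$. Then $g \le c!\,a_c \theta^{-c} e^{\theta z_r}$, and the choice $z_r = c/\theta$ gives
\[
\inf_{z_r > 0} \frac{g}{z_r^c} \le \frac{c!\,e^c}{c^c}\, a_c \le e\sqrt{c}\, a_c \,.
\]
If $a_c = 0$, all nonzero coefficients lie on one side of $c$, and the infimum is zero. As a polynomial in the other variables, $a_c$ is Lorentzian, so induction finishes the proof.
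\end{proof}

Next we express symmetric norms through counts. For $x \in [0,\infty)^n$, let $x_1^* \ge x_2^* \ge \cdots$ be the sorted coordinates, continued by zeros. For $y > 0$ let $N_x(y) = \#\{ i : x_i \ge y \}$. A \emph{profile} is a concave nondecreasing function $W$ on $[0,\infty)$ that is linear between consecutive integers, with $W(0) = 0$ and $W(1) \le 1$. It satisfies $W(t) \le t$, and $W(ct) \le cW(t)$ for $c \ge 1$. In terms of the slopes $w_j = W(j) - W(j-1)$,
\begin{equation} \label{layers}
\int_a^\infty W(N_x(y))\, dy = \sum_{j \ge 1} w_j (x_j^* - a)_+ \qquad (a \ge 0) \,.
\end{equation}
The second part of the next lemma is a variant of Bronshtein's entropy bound for convex functions \cite{bronshtein}.

\begin{lemma} \label{profiles}
\emph{(i)} Every $x \in [0,\infty)^n$ has a \emph{norming profile} $W$, meaning that $\|u\| \ge \int_0^\infty W(N_u)\, dy$ for all $u \in [0,\infty)^n$, with equality for $u = x$.

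\emph{(ii)} Let $m \ge 2$ and $L \ge 1$ be integers, and let $B \ge m + L$. There is a set of at most $\exp(C\sqrt{m} \log^2 B)$ profiles that contains, for each profile $W$, a profile $F$ with $F \le W$ everywhere and $W \le (1 + 4/m)F + L/B$ on $[0, L]$.
\end{lemma}
\begin{proof}
For (i), take a linear functional of norm one that norms $x$, and use the sorted absolute values of its coefficients as slopes. The claim follows from \eqref{layers}, the symmetry of the dual norm and the rearrangement inequality.

For (ii), first replace $w_j$ by zero if $j > L$ or $w_j < 1/B$. This lowers $W$ by at most $L/B$ on $[0, L]$; call the result $W_1$. Let $\delta = m^{-1/2}$. Split the remaining indices into maximal intervals on which both $\lfloor \log_{1+\delta} j \rfloor$ and $\lfloor \log_{1+\delta} w_j \rfloor$ are constant. There are $O(\sqrt{m} \log B)$ intervals. Averaging the slopes over each interval gives a profile $W_2 \le W_1$. For $j$ in an interval $\{a, \dots, b\}$ with average slope $\bar{w}$,
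\[
W_1(j) - W_2(j) = \sum_{j < i \le b} (\bar{w} - w_i) \le \delta a \cdot \delta w_a \le \frac{W_1(j)}{m} \,.
\]
Finally round the positive slopes of $W_2$ down to powers of $1 + 1/m$. The resulting profile $F$ satisfies $F \le W_1 \le \frac{m+1}{m-1} F \le (1 + 4/m)F$. It is determined by an endpoint and a slope for each interval, and there are at most $CB^3$ choices per interval.
\end{proof}

We write $D(Q \| P)$ for relative entropy, and use Gibbs' inequality
\begin{equation} \label{gibbs}
\E_Q(f) \le D(Q \| P) + \log \E_P(e^f) \,.
\end{equation}

\begin{lemma} \label{entropy}
\emph{(i)} For a probability measure $Q \ll \PP$, let $x^Q$ be the sorted vector with $N_{x^Q}(y) = \lfloor \E_Q N_X(y) \rfloor$ for all $y > 0$. Then $I(x^Q) \le D(Q \| \PP)$.

\emph{(ii)} Let $P$ be a nonzero finite measure on a finite set, let $Z$ be an $\mathbb{R}^d$-valued function on this set, and let $\Theta \subset \mathbb{R}^d$ be a closed convex cone. Suppose that $\int e^{\langle \theta, Z \rangle} dP \ge e^{-a}$ for all $\theta \in \Theta$. Then some probability measure $Q \ll P$ has $D(Q \| P) \le a$ and $\langle \theta, \E_Q Z \rangle \ge 0$ for all $\theta \in \Theta$.
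\end{lemma}
\begin{proof}
The measures $\sum_i \delta_{x^Q_i}$ and $\E_Q \sum_i \delta_{X_i}$ both have mass $n$, and the second dominates the first stochastically. So $\sum h(x_i^Q) \le \E_Q \sum h(X_i)$ for nondecreasing $h$, and (i) follows from \eqref{gibbs}. For (ii), the minimax theorem \cite{sion} gives
\[
\min_Q \sup_{\theta \in \Theta} \big\{ D(Q \| P) - \langle \theta, \E_Q Z \rangle \big\}
= \sup_{\theta \in \Theta} \Big\{ -\log \int e^{\langle \theta, Z \rangle} dP \Big\} \le a \,,
\]
and a minimizer has both properties.
\end{proof}

We now turn to Theorem \ref{main}. Both bounds treat the largest $O(\sqrt{k})$ coordinates individually and the others on average. For the upper bound we divide the relevant outcomes into $e^{O(\sqrt{k})}$ cells, in each of which rounding the mean counts down to integers loses little. For the lower bound we force the counts to be exact at $O(\sqrt{k})$ ranks, chosen according to the norm. Throughout,
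\[
m = \lceil 100\sqrt{k}\, \rceil \,, \qquad \eps = 1/m \,.
\]

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
The cases $\mathcal{M}_k \in \{0, \infty\}$ are trivial, so by scaling it suffices to show that $\mathcal{M}_k \le 1$ implies $\E(\|X\|^k) \le e^{Cm}$. Round the coordinates down to $\{0\} \cup \{ (1+\eps)^l : |l| \le l_0 \}$. This keeps $X$ Lorentzian and does not increase $\mathcal{M}_k$. As $l_0 \to \infty$ the rounded vectors increase to a limit that is at least $X/(1+\eps)$, and $(1+\eps)^k \le e^m$. We may therefore assume that $X$ takes finitely many values, and that its nonzero coordinates are powers of $1 + \eps$. Write $N = N_X$ and $\bar{N} = \E(N)$. By Lemma \ref{entropy}, the vector $\bar{x} = x^{\PP}$ has $I(\bar{x}) = 0$, and so $\|\bar{x}\| \le 1$.

\emph{Large counts are nearly deterministic.} Put $K = m^6$. Let $y_0$ be the largest $y$ with $\bar{N}(y) \ge K$, or zero if there is none. Let $\eta$ be the smallest nonnegative random number such that
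\[
|N - \bar{N}| \le \eta \bar{N} \ \text{ on } (0, y_0] \,, \qquad N \le (1 + \eta)K \ \text{ on } (y_0, \infty) \,.
\]
We claim that
\begin{equation} \label{eta}
\PP(\eta > t) \le e^{-tm^4} \qquad (t \ge \eps) \,.
\end{equation}
We use \eqref{poisson} together with $e^{\lambda} - 1 - \lambda \le \lambda^2$ for $|\lambda| \le 1$. If $\bar{N}(y) \le 2j$, the choice $\lambda = \pm\eps/8$ gives
\[
\PP\big( |N(y) - \bar{N}(y)| > tj/2 \big) \le 2e^{-\eps tj/32} \,.
\]
For each integer $j \ge K$, apply this to the largest and the smallest of the variables $N(y)$ with $\lfloor \bar{N}(y) \rfloor = j$, if there are any. When neither deviates, all these variables are within $1 + tj/2 \le tj$ of their means. Apply it also, with $j = K$, to the largest $N(y)$ with $y > y_0$. The total probability of a deviation is at most $6\sum_{j \ge K} e^{-\eps tj/32} \le 384m^2 e^{-3tm^4}$, which proves \eqref{eta}.

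\emph{Very large norms come from one coordinate.} Let $V = \|(X_2^*, \dots, X_n^*, 0)\|$. Using a norming profile of this vector, and $\bar{N} \le 2N_{\bar{x}}$ on $(0, y_0]$, we get
\[
V \le (1 + \eta)\big( 2\|\bar{x}\| + KX_2^* \big) \le (1 + \eta)(2 + KX_2^*) \,.
\]
Let $y \ge 2$. Markov's inequality gives $\PP(N(y) \ge 1) \le y^{-k}$, while \eqref{poisson} gives $\PP(N(y) = 0) \le e^{-\bar{N}(y)}$. Hence $\bar{N}(y) \le 2y^{-k}$. Now \eqref{poisson} with $z = y^k/2$ yields
\[
\PP(X_2^* \ge y) = \PP(N(y) \ge 2) \le 4e\, y^{-2k} \,.
\]
Thus $X_2^*$ has norm at most $C$ in $L^{5k/3}$. By \eqref{eta}, $\eta$ has norm at most $C$ in $L^{15k}$. By H\"older's inequality, $U = (m+1)V$ has norm at most $A = Cm^7$ in $L^{3k/2}$. In particular $\PP(U > A^3) \le A^{-3k}$, and
\[
\E\big( U^k ;\, U > A^3 \text{ or } \eta > \eps \big) \le A^k \big( A^{-3k} + e^{-m^3} \big)^{1/3} \le C \,,
\]
since $k \le m^2$. We have $\|X\| \le (1+\eps)X_1^*$ if $V \le \eps X_1^*$, and $\|X\| \le U$ otherwise. The outcomes outside the event
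\[
G = \{ \eta \le \eps \,, \ 1 \le \|X\| \le A^3 \}
\]
therefore contribute at most $1 + (1+\eps)^k + C$ to $\E(\|X\|^k)$.

\emph{The cells.} Put $L = 2K$ and $y_1 = \max\{ y_0, \eps/L \}$. For each value of $X$ in $G$, fix a norming profile $W$ and record the following data:
\begin{enumerate}
\item the power $s$ of $1 + \eps$ with $s \le \|X\| < (1+\eps)s$;
\item a profile $F$ that approximates $W$ as in Lemma \ref{profiles}, with $B = mLA^3$;
\item the number $y_2 = \max\{ y_1, X_m^* \}$;
\item the integers $\lfloor m^2 f_j X_j^* / s \rfloor$ for $j < m$, where $f_j$ are the slopes of $F$.
\end{enumerate}
There are $O(m \log m)$ possibilities for each of $s$ and $y_2$, and $\exp(O(\sqrt{m} \log^2 m))$ for $F$. The integers in the last item are nonincreasing. Their sum is at most $2m^2$, because $\sum f_j X_j^* \le \|X\|$ by \eqref{layers}. An integer $r$ has at most $e^{\pi\sqrt{2r/3}}$ partitions \cite[Chapter 14]{apostol}, so the data divide $G$ into at most $e^{Cm}$ cells.

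Fix a cell $H$ of positive probability. Let $Q = \PP(\,\cdot \mid H)$, $\hat{N} = \E_Q(N)$ and $x = x^Q$. Lemma \ref{entropy} gives $\PP(H) \le e^{-I(x)}$. Since $N_x = \lfloor \hat{N} \rfloor$, we have $\hat{N} \le (1+\eps)N_x$ wherever $\hat{N} \ge m$. By Jensen's inequality, some outcome in $H$ satisfies
\begin{equation} \label{jensen}
\int_{y_1}^{y_2} F(N)\, dy \le \int_{y_1}^{y_2} F(\hat{N})\, dy \,.
\end{equation}
We take this outcome and its norming profile $W$, and estimate $\|X\| = \int_0^\infty W(N)\, dy$ in pieces.

On $(0, y_0]$ we have $N \le (1+\eps)\bar{N}$ and $\hat{N} \ge (1-\eps)\bar{N} \ge m$. Hence $W(N) \le (1 + 4\eps)W(N_x)$ there. Above $y_0$ we have $N \le L$, so the interval $(y_0, y_1]$ contributes at most $\eps$. Since $N$ vanishes above $A^3$, the choice of $F$ gives
\[
\int_{y_1}^\infty W(N)\, dy \le \eps + (1 + 4\eps) \int_{y_1}^\infty F(N)\, dy \,.
\]
On $(y_1, y_2]$ every outcome in $H$ has $N \ge m$. So the right side of \eqref{jensen} is at most $(1+\eps)\int_{y_1}^{y_2} F(N_x)\, dy$. Above $y_2$ we have $N < m$. Also $x_j^* \ge \min_H X_j^*$, so the last item of the data gives $f_j X_j^* \le f_j x_j^* + s/m^2$ for $j < m$. By \eqref{layers},
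\[
\int_{y_2}^\infty F(N)\, dy = \sum_{j < m} f_j (X_j^* - y_2)_+ \le \int_{y_2}^\infty F(N_x)\, dy + \eps s \,.
\]
We add the pieces and use $F \le W$ and $s \ge 1$:
\[
s \le (1 + 6\eps) \int_0^\infty W(N_x)\, dy + 4\eps s \le (1 + 6\eps)\|x\| + 4\eps s \,.
\]
It follows that $\|X\| \le (1+\eps)s \le e^{12\eps}\|x\|$ throughout $H$, and so
\[
\E\big( \|X\|^k ; H \big) \le e^{12\eps k} \|x\|^k e^{-I(x)} \le e^m \,.
\]
Summing over the cells completes the proof.
\end{proof}

In the lower bound, Lemma \ref{Gurvits} is turned into an entropy estimate by duality. This use of duality is familiar from approximate counting; see \cite{straszak, aov}.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Since $\|X\| \ge \max_i X_i$, it suffices to prove
\begin{equation} \label{goal}
\E\big( \|X\|^k \big) \ge \|x\|^k e^{-I(x) - Cm}
\end{equation}
for every $x \ne 0$ with $I(x) < \infty$.

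\emph{Labels.} Label the coordinate $X_i$ with the smallest $j \in \{1, \dots, n+1\}$ such that $X_i \ge x_j^*$. Let $\nu_j$ be the number of labels equal to $j$, and let $M_j = \nu_1 + \dots + \nu_j$. The generating polynomial $g$ of $\nu$ is Lorentzian. For $\lambda_1, \dots, \lambda_n \ge 0$, the function $h = \sum \lambda_j 1_{[x_j^*, \infty)}$ in \eqref{rate} shows that
\[
\E\big( e^{\sum \lambda_j (M_j - j)} \big) \ge e^{-I(x)} \,.
\]
By Lemma \ref{entropy}, there is a law for $\nu$ with relative entropy at most $I(x)$ under which $M_j$ has mean at least $j$ for all $j \le n$. Let $\mu$ be the mean of $\nu$ under this law, and let $b = (1, \dots, 1, 0) \in \mathbb{R}^{n+1}$. The partial sums of $\mu$ dominate those of $b$, and both totals are $n$. The monotone coupling therefore provides an upper triangular stochastic matrix $\kappa$ with $\mu\kappa = b$.

Change the labels independently, replacing $j$ by $l$ with probability $\kappa_{jl}$. Labels can only increase, so a coordinate labelled $j$ is still at least $x_j^*$. The new generating polynomial $g(\kappa z)$ is Lorentzian. With exponentials taken coordinatewise, convexity and \eqref{gibbs} give
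\[
\log g(\kappa e^{\theta}) \ge \log g(e^{\kappa\theta}) \ge \langle \mu, \kappa\theta \rangle - I(x) = \langle b, \theta \rangle - I(x) \,.
\]
From now on $\nu$ and $M_j$ refer to the new labels, and $P$ is the law of $\nu$. We have shown that $\varphi(\theta) = \log \E_P(e^{\langle \theta, \nu - b \rangle}) \ge -I(x)$ for all $\theta \in \mathbb{R}^{n+1}$.

Let $W$ be a norming profile of $x$. The numbers $\pi_j = (x_j^* - x_{j+1}^*)W(j)/\|x\|$, for $1 \le j \le n$, form a probability vector. Put $\ell_j = \max\{ 0, \log(j/M_j) \}$, so that $W(M_j) \ge e^{-\ell_j} W(j)$. Since $N_X(y) \ge M_j$ for $y \le x_j^*$,
\begin{equation} \label{loss}
\|X\| \ge \sum_{j=1}^n (x_j^* - x_{j+1}^*) W(M_j) \ge \|x\| \exp\Big( -\sum_{j=1}^n \pi_j \ell_j \Big) \,.
\end{equation}

\emph{Tilting.} Let $\theta_l$ minimize $\varphi(\theta) + |\theta|^2/l$. Then $|\theta_l|^2 \le lI(x)$, so $\nabla\varphi(\theta_l) = -2\theta_l/l \to 0$. Let $P_l$ be the tilt of $P$ by $e^{\langle \theta_l, \nu \rangle}$, and let $\tilde{P}$ be a limit point of the $P_l$. Then $\tilde{P}$ has mean $b$, and its generating polynomial $\tilde{g}$ is Lorentzian. If $Q \ll \tilde{P}$ has mean $b$, then $D(Q \| P) = D(Q \| P_l) - \varphi(\theta_l)$. In the limit,
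\begin{equation} \label{pythagoras}
D(Q \| P) \le D(Q \| \tilde{P}) + I(x) \,.
\end{equation}

\emph{Cuts.} We choose a set of ranks in $\{1, \dots, n\}$, called cuts. Every rank up to $m$ is a cut. For the integers $d \ge 0$ with $2^d < m^2$, let
\[
R_d = \{ j \le n : m2^d < j \le m2^{d+1} \} \,, \qquad T_d = \lceil m2^{-d/2} \rceil \le 2m2^{-d/2} \,.
\]
If $R_d$ is nonempty, its cuts are its last element and, for $1 \le l < T_d$, the first element at which the cumulative $\pi$-mass within $R_d$ reaches $l\pi(R_d)/T_d$. The other ranks of $R_d$ then form at most $T_d$ gaps, each of mass at most $\pi(R_d)/T_d$.

Let $c_1 < \dots < c_r$ be all the cuts, with $c_0 = 0$ and $B_l = c_l - c_{l-1}$. The cuts in $R_d$ have $\sum B_l \le m2^d$. For them we use $\log B_l \le \log 2^{3d/2} + B_l 2^{-3d/2}$, and obtain
\[
\Delta := \sum_{l=1}^r \log\big( e\sqrt{B_l} \big) \le m + C\sum_{d \ge 0} (1 + d)\, m2^{-d/2} \le Cm \,.
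\]

Let $\mathcal{E}$ be the event that $M_c = c$ at every cut $c$. Given $\theta$, substitute $z_j = e^{\theta_j}\zeta_l$ in $\tilde{g}$ for $c_{l-1} < j \le c_l$, and $z_j = e^{\theta_j}\zeta_0$ for $j > c_r$. In the resulting Lorentzian polynomial, the coefficient of $\zeta_0^{n - c_r} \zeta_1^{B_1} \cdots \zeta_r^{B_r}$ is $\E_{\tilde{P}}(e^{\langle \theta, \nu \rangle}; \mathcal{E})$. Jensen's inequality gives $\tilde{g}(z) \ge z^b$, so Lemma \ref{Gurvits} yields
\[
\E_{\tilde{P}}\big( e^{\langle \theta, \nu - b \rangle} ; \mathcal{E} \big) \ge e^{-\Delta} \qquad (\theta \in \mathbb{R}^{n+1}) \,.
\]
Apply Lemma \ref{entropy} to the restriction of $\tilde{P}$ to $\mathcal{E}$. We get a law $Q$ on $\mathcal{E}$ with mean $b$ and $D(Q \| \tilde{P}) \le \Delta$.

\emph{Fluctuations between the cuts.} Write $Z(J) = \sum_{j \in J} (\nu_j - 1)$. Let $J_1, J_2, \dots$ be at most $m$ disjoint subsets of $\{1, \dots, n\}$ of total size at most $a$, where $a \ge m$. For $0 < \lambda \le 1$, we apply \eqref{poisson} to each choice of signs and find
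\[
\E_{\tilde{P}}\big( e^{\lambda \sum_l |Z(J_l)|} \big) \le 2^m e^{\lambda^2 a} \,.
\]
With $\lambda = \sqrt{m/a}$, inequality \eqref{gibbs} gives
\begin{equation} \label{fluctuation}
\E_Q\Big( \sum_l |Z(J_l)| \Big) \le \frac{\Delta + 2m}{\lambda} \le C\sqrt{ma} \,.
\end{equation}

On $\mathcal{E}$ we have $\ell_j = 0$ at the cuts. For any other rank $j$, let $c$ be the preceding cut. Then $M_j \ge c$ and $M_j - j = Z((c, j])$. Since the logarithmic mean is at least the geometric mean,
\[
\ell_j \le \frac{|Z((c, j])|}{\sqrt{jc}} \,.
\]
In each gap of $R_d$, pick a rank $j$ that maximizes $\E_Q(\ell_j)$. The corresponding intervals $(c, j]$ are disjoint subsets of $R_d$, and $\sqrt{jc} \ge m2^d$. Hence \eqref{fluctuation} with $a = m2^d$ gives
\[
\sum_{j \in R_d} \pi_j \E_Q(\ell_j) \le \frac{\pi(R_d)}{T_d} \cdot \frac{Cm2^{d/2}}{m2^d} \le \frac{C\pi(R_d)}{m} \,.
\]
A rank $j$ beyond the last cut has $c \ge m^3$, so \eqref{fluctuation} with $a = j$ gives $\E_Q(\ell_j) \le C\sqrt{m/c} \le C/m$. Altogether $\sum_j \pi_j \E_Q(\ell_j) \le C/m$. Now \eqref{loss}, \eqref{gibbs} and \eqref{pythagoras} show that
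\[
\log \frac{\E(\|X\|^k)}{\|x\|^k} \ge -k\sum_{j=1}^n \pi_j \E_Q(\ell_j) - D(Q \| P) \ge -\frac{Ck}{m} - \Delta - I(x) \,,
\]
which is \eqref{goal}.
\end{proof}

\section{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{iid}]
Put $t_0 = 0$ and $t_j = \PP(X_1 \ge x_j^*)$. For $0 < u \le 1$, the conditions $u \le t_j$ and $x_j^* \le q(u)$ are equivalent. Since the norm is monotone, the formula follows once we show
\begin{equation} \label{spacings}
e^{-I(x)} = \max\Big\{ \prod_{j=1}^n n(u_j - u_{j-1}) : 0 = u_0 \le \dots \le u_n \,, \ u_j \le t_j \Big\} \,.
\end{equation}
Write $d_j = u_j - u_{j-1}$. For admissible $u$ and nondecreasing $h$,
\[
\E\big( e^{h(X_1)} \big) = \int_0^1 e^{h(q(v))}\, dv \ge \sum_{j=1}^n d_j e^{h(x_j^*)} \ge \Big( \prod_{j=1}^n n d_j e^{h(x_j^*)} \Big)^{1/n} .
\]
So the left side of \eqref{spacings} is at least the right side.

If $t_1 = 0$, both sides vanish. Otherwise let $u$ be the greatest convex minorant of $(t_j)_{j=0}^n$. Then $0 < d_1 \le \dots \le d_n$. With $1/d_{n+1} = 0$, define
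\[
f = \sum_{j=1}^n \Big( \frac{1}{d_j} - \frac{1}{d_{j+1}} \Big) 1_{[x_j^*, \infty)} \,.
\]
We have $u_j = t_j$ whenever the $j$th coefficient is nonzero, so summation by parts gives $\E(f(X_1)) = n$. Also $f(x_j^*) \ge 1/d_j$. Taking $h = \log(f + \delta)$ and letting $\delta \to 0$ gives $e^{-I(x)} \le \prod nd_j$, which proves \eqref{spacings}.

For exponential variables $q(u) = \log(1/u)$. Let $k = n^2$. The bound $d_j \le u_j$ gives $\Phi_k \le n^n \sup_{s > 0} s^k e^{-s} \le n^n k!$. Also $\E(\max_i X_i^k) \le n\,k!$, so $\mathcal{M}_k \le 2n^n k!$. On the other hand,
\[
\E(S^k) = \frac{(k+n-1)!}{(n-1)!} \ge \frac{k!\, n^{2n-1}}{n!} \ge \frac{e^{n-1}}{n^{3/2}}\, n^n k! \,. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{bounded}]
The upper bound is \eqref{mgf}. Unless $S$ vanishes, there is a $t > 0$ such that the tilt $Q$ of $\PP$ by $e^{tS}$ has $\E_Q(S) = k/t$. Its relative entropy is $D = k - \log \E(e^{tS}) \ge 0$. The sum of the coordinates of $x^Q$ is $\int_0^1 \lfloor \E_Q N_X \rfloor\, dy \ge k/t - 1$. By Lemma \ref{entropy},
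\[
\Phi_k^{1/k} \ge \Big( \frac{k}{t} - 1 \Big) e^{-D/k} \ge \frac{k}{et}\, \E(e^{tS})^{1/k} - 1 \ge \Lambda_k - 1 \,,
\]
and Theorem \ref{main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{symmetric}]
Let $Z = \sum \sigma_i x_i$ with independent uniform signs $\sigma_i$. Then $\|x\| = \E(|Z|^k)^{1/k}$ is a normalized symmetric norm, and $\E(|\sum Y_i|^k) = \E(\|X\|^k)$. By Theorem \ref{main}, it remains to compare $\|x\|^k$ with $\inf_t (k/et)^k \E(e^{tZ})$ up to absolute constants, for $x \ne 0$. One direction follows from $|Z|^k \le (k/et)^k (e^{tZ} + e^{-tZ})$.

For the other, first let $k \ge 8$, and choose $t > 0$ with $\sum tx_i \tanh(tx_i) = k$. Under the tilt by $e^{tZ}$, the variable $v = tZ$ has mean $k$ and variance $\sum (tx_i)^2/\cosh^2(tx_i) \le k$. So with tilted probability at least $1/2$ we have $|v - k| \le \sqrt{2k} \le k/2$, and then $v^k e^{-v} \ge e^{-2}(k/e)^k$. Therefore
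\[
\E(|Z|^k) \ge \frac{1}{2e^2} \Big( \frac{k}{et} \Big)^{\!k} \E(e^{tZ}) \,.
\]
For $k < 8$, take $t = (\sum x_i^2)^{-1/2}$, and use $\cosh u \le e^{u^2/2}$ and Khintchine's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{comparison}]
By the hypothesis, $\Phi_k$ is no larger for $X$ than for $Y$. Taking $h = \lambda 1_{[y,\infty)}$ and letting $\lambda \downarrow 0$ gives $\E N_X(y) \le \E N_Y(y)$. Hence \eqref{poisson} implies
\[
\PP(X_1^* \ge y) \le \min\{ 1, \E N_Y(y) \} \le 2\big( 1 - e^{-\E N_Y(y)} \big) \le 2\,\PP(Y_1^* \ge y) \,.
\]
So $\mathcal{M}_k$ is at most twice as large for $X$ as for $Y$, and Theorem \ref{main} gives the comparison.

For the last assertion, apply \eqref{poisson} at $z/c$, where $c = \sum_v z_v \E(\nu_v)/n$. By homogeneity, $\E(\prod_v z_v^{\nu_v}) \le c^n$. This is the hypothesis for step functions $h$, and every bounded nondecreasing $h$ is a uniform limit of these.
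\end{proof}

\end{document}
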